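# BARRIER FLATTENING FOR THE SOFTMIN ENERGY VIA TWO IDENTITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A swarm driven by the Softmin energy can leave a basin at a Freidlin–Wentzell cost of order $1/\beta$, however high the barrier of the objective. We give a short, self-contained proof of this barrier-flattening theorem of Anonymous (2026), covering all three of its parts with the same constants. The proof rests on two algebraic identities. The first clears the denominator of the energy and decouples the particles, which replaces the computation of the Hessian. The second completes a square in the action and evaluates every crossing at once, which replaces hitting times, reversed flows and the gluing of paths at critical points. The objective need only be $C^1$, and its critical points may be degenerate. The first identity also shows that, on a double well, the bound for the initial exit is the exact quasipotential of the full swarm.

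## 1 INTRODUCTION

For a Langevin particle, the large-deviation cost of leaving a well is the depth of that well. Coupling several particles can lower this cost. For an objective $f$, a parameter $\beta>0$ and an ensemble $\mathbf x=(x_1,\dots,x_n)$, consider the Softmin energy and its noisy gradient flow,

$$J_\beta(\mathbf x)=\frac{\sum_k f(x_k)e^{-\beta f(x_k)}}{\sum_k e^{-\beta f(x_k)}},\qquad \mathrm d\mathbf x_t=-\nabla U(\mathbf x_t)\,\mathrm dt+\sqrt{2\sigma}\,\mathrm dB_t,\qquad U:=nJ_\beta. \tag{1}$$

The main theorem of Anonymous (2026, Theorem 3.4) treats particles on the line. It bounds the cost of passing between neighboring basins by a constant times $1/\beta$, and it shows that a high summit of $f$ becomes a well of $U$. The purpose of this note is to simplify its proof.

**Contributions.**

- **Local minima without derivatives.** Each sublevel set of $J_\beta$ is a sublevel set of a sum of one-particle functions. The well at the summit can therefore be checked one particle at a time (Lemma 2.1).
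- **One formula for all crossings.** The action of a one-particle crossing equals its total ascent plus the integral of a square. The lower bound is immediate, and one explicit finite-time path gives the upper bound (Lemma 3.3).
- **Weaker hypotheses and sharpness.** The full theorem follows without second derivatives or nondegeneracy (Theorem 3.4). Under a mild extra condition, no collective motion makes the initial exit cheaper (Proposition 3.5).

Appendix A proves the statements of Section 3, and Appendix B compares the argument with the original one.

### 1.1 Related work

**Softmin dynamics.** Agazzi et al. (2025) study (1) through a channel in which one particle moves and the others stay at a minimum, obtaining a bound that grows with the barrier height. The uniform theorem proved here, its reduced potential and our notation are from Anonymous (2026), whose proof is the only earlier one we know. We keep the channel and change how it is analyzed.

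**Quasipotentials.** That a one-dimensional gradient system pays only for its ascents is classical (Freidlin & Wentzell, 2012). Faggionato & Gabrielli (2010) study the resulting rate functions on the circle, and Landim & Shi (2026) treat a birth-and-death analogue by splitting into monotone intervals. Traversing a curve at a speed equal to the norm of the drift is the principle behind the geometric action of Heymann & Vanden-Eijnden (2008). Lemma 3.3 is an instance of these ideas, arranged so that critical points need no separate treatment.

**Fractional programming and logit pricing.** Comparing a ratio $N/D$ with a level $c$ through the sign of $N-cD$ is the basic device of fractional programming (Dinkelbach, 1967), and it is commonly used in pricing under logit demand. Section 2 applies it to $J_\beta$. The reduced potential is itself a multiple of a one-product logit revenue, whose maximizer has a closed form in terms of the Lambert function (Aravindakshan & Ratchford, 2011). We do not need that formula.

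## 2 LEVEL SETS OF THE SOFTMIN ENERGY

For $c\in\mathbb R$, put $g_c(y):=(y-c)e^{-\beta y}$. Clearing the denominator in (1) gives the first identity:

$$\Big(\sum_k e^{-\beta f(x_k)}\Big)\big(J_\beta(\mathbf x)-c\big)=\sum_k g_c(f(x_k)). \tag{2}$$

Since $g_c'(y)=(1-\beta(y-c))e^{-\beta y}$, the function $g_c$ increases strictly up to $c+1/\beta$ and decreases strictly afterwards.

**Lemma 2.1 (Particlewise test for a local minimum).** *Let $f$ be continuous and let $c=J_\beta(\bar{\mathbf x})$. Suppose that each $\bar x_k$ is either a strict local minimum of $f$ with $f(\bar x_k)<c+1/\beta$, or a strict local maximum of $f$ with $f(\bar x_k)>c+1/\beta$. Then $\bar{\mathbf x}$ is a strict local minimum of $J_\beta$.*

*Proof.* In either case $\bar x_k$ is a strict local minimum of $g_c\circ f$. The right side of (2) vanishes at $\bar{\mathbf x}$, so it is positive at every other nearby point. At those points $J_\beta>c$. □

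## 3 BARRIER FLATTENING

**Assumption 3.1.** We have $n\ge2$, $\beta>0$, $f\in C^1(\mathbb R)$ and $z_-<s<z_+$. The point $z_-$ is a strict local minimum of $f$, and $f$ is strictly increasing on $[z_-,s]$ and strictly decreasing on $[s,z_+]$.

This is implied by Assumption 3.1 of Anonymous (2026), which also requires $f\in C^2$ and three nondegenerate critical points. Write

$$r(x):=f(x)-f(z_-),\qquad h:=r(s)>0,\qquad \rho_+:=r(z_+)<h.$$

The action of an absolutely continuous path $\phi:[0,T]\to\mathbb R^n$ is

$$I(\phi):=\frac14\int_0^T\|\dot\phi+\nabla U(\phi)\|^2\,\mathrm dt.$$

The quasipotential $V_\beta(\mathbf x,\mathbf y)$ is the infimum of $I$ over all $T>0$ and all paths from $\mathbf x$ to $\mathbf y$. The *channel* is the line $\Gamma(x):=(x,z_-,\dots,z_-)$, $x\in\mathbb R$. Let $C(a,b)$ be the infimum of $I$ over those paths from $\Gamma(a)$ to $\Gamma(b)$ that stay in the channel. By definition,

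$$V_\beta(\Gamma(a),\Gamma(b))\le C(a,b). \tag{3}$$

Substituting in (1) gives $U(\Gamma(x))=nf(z_-)+W(x)$, where

$$W(x):=u(r(x)),\qquad u(r):=nr\,w(r),\qquad w(r):=\frac{e^{-\beta r}}{n-1+e^{-\beta r}}.$$

Here $w$ is the Gibbs weight of the moving particle. That particle's objective value exceeds $J_\beta$ by the *lag*

$$\ell(r):=r-\frac{u(r)}n=r\,(1-w(r)).$$

**Lemma 3.2 (Lag and reduced potential).** *There is $r_c>0$ such that $\ell(r)-1/\beta$ has the sign of $r-r_c$ for every $r\in\mathbb R$. The function $u$ increases strictly up to $r_c$ and decreases strictly afterwards. For $r>0$,*

$$0<u(r)<r,\qquad \frac{n-1}{n}\,r<\ell(r)<r. \tag{4}$$

The equation $\ell(r_c)=1/\beta$ rearranges to $(n-1)(1-\beta r_c)+e^{-\beta r_c}=0$, so $r_c$ is the switching level of Anonymous (2026). Set

$$m:=\min\{h,r_c\},\qquad u_c:=u(r_c)=\max_{\mathbb R}u,\qquad u_h:=u(m)=\max_{[0,h]}u.$$

**Lemma 3.3 (Channel cost equals total ascent).** *For $a<b$, with $p^+:=\max\{p,0\}$,*

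$$C(a,b)=\int_a^b W'(x)^+\,\mathrm dx.$$

**Theorem 3.4 (Barrier flattening; Anonymous, 2026).** *Let Assumption 3.1 hold.*

1. ***(Cap.)*** *Both $r_c$ and $u_c$ are of order $1/\beta$, independently of $h$:*
$$\frac1\beta<r_c<\frac{n}{(n-1)\beta},\qquad \frac{n}{e^2(n-1)\beta}<u_c<\frac{n}{e(n-1)\beta}.$$

2. ***(Reaching the summit.)*** *We have $C(z_-,s)=u_h$, and*
$$V_\beta(\Gamma(z_-),\Gamma(s))\le u_h<\min\{h,r_c\}\le h.$$

3. ***(Beyond the summit.)*** *If $h\le r_c$, then $\Gamma(s)$ is not a local minimum of $U$. If $h>r_c$, then $\Gamma(s)$ is a strict local minimum of $U$ in $\mathbb R^n$, we have $u_h=u_c$, and the channel barrier toward $z_-$ is $\max_{[z_-,s]}W-W(s)=u_c-u(h)$. Still for $h>r_c$, there are two cases toward $z_+$.*

   *(a) If $\rho_+<r_c$, exactly one $\xi_+\in(s,z_+)$ satisfies $r(\xi_+)=r_c$. The channel barrier $\max_{[s,z_+]}W-W(s)$ is again $u_c-u(h)$, and*
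$$V_\beta(\Gamma(s),\Gamma(\xi_+))\le u_c-u(h)<u_c, \tag{5}$$
$$V_\beta(\Gamma(z_-),\Gamma(\xi_+))\le u_h+\big(u_c-u(h)\big)=2u_c-u(h)<\frac{2n}{e(n-1)\beta}. \tag{6}$$

   *(b) If $\rho_+\ge r_c$, there is no such $\xi_+$. The potential $W$ increases strictly on $[s,z_+]$, so it has no intermediate barrier, and its total rise is $u(\rho_+)-u(h)\le u_c-u(h)$.*

Identity (2) also controls paths that leave the channel. This gives a matching lower bound in Part 2, which the proof of the theorem does not use.

**Proposition 3.5 (Optimality of the channel).** *Under Assumption 3.1, let $K$ be the connected component of $\{x:r(x)<m\}$ containing $z_-$. If $r\ge0$ on $K$, then*

$$V_\beta(\Gamma(z_-),\Gamma(s))=u_h.$$

*Remark 3.6 (Double wells).* Since $K\subset(-\infty,s)$, the extra condition holds whenever $f\ge f(z_-)$ to the left of $z_-$. In particular, it holds when $z_-,s,z_+$ are the only critical points of $f$.

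## 4 CONCLUSION

Barrier flattening can be read off the graph of the unimodal function $u$. The cost of a channel crossing is the total ascent of $u\circ r$, and the well at the summit appears because $g_c$ reverses the order of high objective values.

### 4.1 Limitations and future work

Like the original theorem, our statements concern quasipotentials for particles on the line. We do not verify the metastability hypotheses that would turn them into exit-time asymptotics. Proposition 3.5 covers only the initial exit. Identity (2) holds in every dimension and may be useful for determining the exponent of a complete transition.

## AI use statement

This note, including its proofs, was written by an AI system.

## A TECHNICAL PROOFS

Adding a constant to $f$ adds the same constant to $J_\beta$ and changes no action. We therefore take $f(z_-)=0$, so that $r=f$ and $U\circ\Gamma=W$.

### A.1 Proof of the barrier-flattening theorem

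*Proof of Lemma 3.2.* The weight $w$ takes values in $(0,1)$, with $w(0)=1/n$ and $w'=-\beta w(1-w)<0$. Hence $0<w(r)<1/n$ for $r>0$, which gives (4). The lag $\ell=r(1-w)$ is nonpositive for $r\le0$, and on $[0,\infty)$ it increases continuously and strictly from $0$ to $\infty$. It therefore crosses $1/\beta$ at exactly one point $r_c>0$. Finally, $u'=nw\,(1-\beta\ell)$ has the sign of $r_c-r$. □

*Proof of Lemma 3.3.* The energy $U$ is a smooth function of $f(x_1),\dots,f(x_n)$, and $f'(z_-)=0$. By the chain rule, $\nabla U(\Gamma(x))=(W'(x),0,\dots,0)$. We now use the second identity, valid for all real $v$ and $p$:

$$\tfrac14(v+p)^2=p^+v+\tfrac14(v-|p|)^2. \tag{7}$$

Let $\psi:[0,T]\to\mathbb R$ be any absolutely continuous path from $a$ to $b$, monotone or not, and take $v=\dot\psi$ and $p=W'(\psi)$. Then $p^+v$ is the time derivative of $\int_a^{\psi(t)}W'(x)^+\,\mathrm dx$, so integrating (7) yields

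$$I(\Gamma\circ\psi)=\int_a^bW'(x)^+\,\mathrm dx+\frac14\int_0^T\big(\dot\psi-|W'(\psi)|\big)^2\,\mathrm dt. \tag{8}$$

The last term is nonnegative, which proves the lower bound.

For the upper bound, fix $\varepsilon>0$ and let $\psi$ be the inverse of the function $x\mapsto\int_a^x(|W'(y)|+\varepsilon)^{-1}\,\mathrm dy$ on $[a,b]$, which is $C^1$ with positive derivative. Then $\dot\psi=|W'(\psi)|+\varepsilon$, and $\psi$ travels from $a$ to $b$ in time $T\le(b-a)/\varepsilon$. The last term of (8) equals $\varepsilon^2T/4\le\varepsilon(b-a)/4$. Let $\varepsilon\downarrow0$. □

*Proof of Theorem 3.4.* **Part 1.** Inserting $\ell(r_c)=1/\beta$ in (4) gives $1<\beta r_c<n/(n-1)\le2$. Since $u=n\ell\,w/(1-w)$ and $w/(1-w)=e^{-\beta r}/(n-1)$,

$$u_c=\frac{n\,e^{-\beta r_c}}{(n-1)\beta}.$$

Both bounds on $u_c$ follow.

**Part 2.** On $[z_-,s]$, the function $r$ increases strictly from $0$ to $h$. By Lemma 3.2, $W$ rises from $0$ to $u_h$ and then, if $h>r_c$, falls to $u(h)$. Its total ascent is $u_h$, so $C(z_-,s)=u_h$ by Lemma 3.3. The stated inequalities follow from (3) and from $u(m)<m$.

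**Part 3.** If $h\le r_c$, every $x\in[z_-,s)$ has $r(x)<h\le r_c$, and hence $W(x)<W(s)$. So $\Gamma(s)$ is not a local minimum.

Now let $h>r_c$. Then $u_h=u_c$, and the profile of $W$ found in Part 2 gives the barrier toward $z_-$. Put $c:=J_\beta(\Gamma(s))=u(h)/n>0$. Since $h-c=\ell(h)>1/\beta$,

$$f(z_-)=0<c+1/\beta<h=f(s).$$

As $z_-$ is a strict local minimum of $f$ and $s$ a strict local maximum, Lemma 2.1 shows that $\Gamma(s)$ is a strict local minimum of $U$.

On $[s,z_+]$, the function $r$ decreases strictly from $h$ to $\rho_+$.

(a) If $\rho_+<r_c$, then $r$ meets $r_c$ at a single interior point $\xi_+$. By Lemma 3.2, $W$ rises from $u(h)$ to $u_c$ on $[s,\xi_+]$ and falls on $[\xi_+,z_+]$, which gives the barrier. Lemma 3.3, applied to $[s,\xi_+]$ and to $[z_-,\xi_+]$, gives

$$C(s,\xi_+)=u_c-u(h),\qquad C(z_-,\xi_+)=u_h+u_c-u(h).$$

Now (5) and (6) follow from (3), from $u(h)>0$ and from Part 1.

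(b) If $\rho_+\ge r_c$, then $r>r_c$ on $(s,z_+)$, so there is no $\xi_+$. By Lemma 3.2, $W$ increases strictly from $u(h)$ to $u(\rho_+)\le u_c$. □

### A.2 Proof of optimality

*Proof of Proposition 3.5.* By Part 2 of the theorem, only the lower bound is needed. Let $\phi$ be any absolutely continuous path from $\Gamma(z_-)$ to $\Gamma(s)$. Since $s\notin K$, the path has a first exit time $t$ from the open set $K^n$. At that time every value $f(\phi_k(t))$ lies in $[0,m]$, and at least one equals $m$.

Put $c:=u(m)/n$. Then $m-c=\ell(m)\le1/\beta$, so $g_c$ is increasing on $[0,m]$. Therefore

$$\sum_k g_c\big(f(\phi_k(t))\big)\ge g_c(m)+(n-1)g_c(0)=me^{-\beta m}-c\,(n-1+e^{-\beta m})=0.$$

By (2), $U(\phi(t))\ge nc=u_h$. Since $\frac14\|v+p\|^2\ge\langle v,p\rangle$ for all vectors $v$ and $p$,

$$I(\phi)\ge\int_0^t\langle\dot\phi,\nabla U(\phi)\rangle\,\mathrm d\tau=U(\phi(t))-U(\Gamma(z_-))\ge u_h.\qquad\square$$

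## B DISCUSSION OF THE PROOF

*Remark B.1 (The well at the summit).* The original proof differentiates the Gibbs weights and computes the gradient and the mixed and diagonal Hessian blocks of $U$. From these it derives a stability criterion, which it applies after finding the signs of the effective learning rates of the moving and frozen particles (Anonymous, 2026, Lemma C.1, Corollary 2.2 and Lemma 3.3). Here identity (2) and the three-sentence proof of Lemma 2.1 replace that chain. This is why second derivatives and nondegeneracy are no longer needed.

*Remark B.2 (The crossings).* The original lower bound stops a path when it first reaches the peak of $W$. The original upper bound joins pieces of reversed and forward flow. Those pieces take infinite time to reach or leave a critical point, so they require finite-time approximations, which are invoked there as standard. Identity (8) gives both bounds on any interval. The path $\dot\psi=|W'(\psi)|+\varepsilon$ passes through every critical point in finite time, with excess action at most $\varepsilon(b-a)/4$.

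*Remark B.3 (The cap).* Part 1 is one-variable calculus in both proofs. Working with the lag lets the single estimate $0<w<1/n$ supply the inequality $u(r)<r$ and the two-sided bounds on both $r_c$ and $u_c$.
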